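\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ind}{\mathbf{1}}

\title{A Short Proof of the General Regret Bound for\\ Randomized Multi-Armed Bandit Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Baudry, Suzuki and Honda proved a logarithmic regret bound, with an explicit leading constant, for every bandit policy whose sampling probabilities decay exponentially in a suitable empirical divergence. We give a self-contained proof of their theorem in about one page. A single counting identity bounds the number of pulls of a sub-optimal arm by two series of truncated random variables. The first series is compared with an integral, and the second is negligible by dominated convergence. No burn-in period has to be tuned and no exponential moment has to be evaluated. The proof covers both versions of their assumption on the policy and removes some of their growth conditions. It also extends to the deterministic policies IMED and KL-UCB, which answers a question from their paper.
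\end{abstract}

\section{Introduction}\label{sec:intro}

A stochastic Multi-Armed Bandit consists of $K\ge 2$ reward distributions $F_1,\dots,F_K$ from a family $\cF$, with means $\mu_1,\dots,\mu_K$. In round $t$ a learner pulls an arm $A_t$ and receives a fresh draw from its distribution. If $\mu^\star$ is the largest mean and $N_k(T)$ counts the pulls of arm $k$ in the first $T$ rounds, the \emph{regret} is
\[
\mathcal{R}_T=\sum_{k=1}^K(\mu^\star-\mu_k)\,\bE[N_k(T)]\;.
\]
For uniformly efficient policies and sub-optimal $k$, the ratio $\bE[N_k(T)]/\log T$ is asymptotically at least $1/\mathcal{K}_{\inf}(F_k,\mu^\star)$ \citep{LR85,BK96}. Here $\mathcal{K}_{\inf}(F,x)$ is the infimum of $\mathrm{KL}(F,G)$ over the $G\in\cF$ with mean above $x$. A policy attaining this rate is \emph{asymptotically optimal}.

\citet{BSH23}, hereafter BSH, gave general conditions on a randomized policy and on a divergence $D$ under which
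\begin{equation}\label{eq:target}
\bE[N_k(T)]\le(1+c)\frac{\log T}{D(F_k,\mu^\star)}+o_c(\log T)\;.
\end{equation}
The bound holds for every $c>a$, where $a\ge0$ is a parameter of the policy. With $a=0$ and $D=\mathcal{K}_{\inf}$ it gives asymptotic optimality. Our purpose is to prove this theorem more simply.

\subsection{Earlier analyses of randomized bandit algorithms}\label{sec:lit}

The model case is the \emph{Minimum Empirical Divergence} (MED) policy. \citet{HT11} analyzed it for finitely supported rewards, with a four-term decomposition and the method of types. Two ideas that we use are already in their proof. The time during which all arms look poor is bounded by a waiting time for the best arm. Moreover, lowering the reference level slightly below $\mu^\star$ gains a factor that is exponentially small in the sample size.

A second line of work starts from the analysis of \emph{Thompson Sampling} by \citet{AG17}, who compare the probability of pulling arm $k$ with that of pulling the best arm. \citet{BJ22} combined this comparison with a burn-in period and a three-term decomposition to analyze sub-Gaussian MED; see \citet{QJZ23} for bounded rewards. The proof of BSH follows this scheme, and we know of no other proof at their level of generality.

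Finally, Theorem~1 of \citet{Giro19} and Theorem~36.2 of \citet{LS20} bound the regret of randomized index policies by two series over sample sizes, which remain to be estimated in each application. Our Lemma~\ref{lem:count} is of this kind. In particular, the truncation of an inverse probability at the horizon appears in \citet{Giro19}.

\subsection{Outline and contributions}

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:results} contains the theorem and its complete proof. The simplification comes from truncating \emph{both} series and keeping the truncations until the end. For the sub-optimal arm, this replaces the burn-in period. For the best arm, it makes a tail bound of order $1/x$ sufficient to control the series, and such a bound can be read directly from the assumptions. In Section~\ref{sec:appli} we apply the same argument to two deterministic policies.

\section{Preliminaries}\label{sec:prelim}

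\subsection{Notation and conventions}

Arm $1$ is an optimal arm, not necessarily the only one, and $x\wedge y=\min(x,y)$. The policy begins with a fixed number $t_0$ of rounds in which every arm is pulled at least once. We write $\cH_t$ for the history after $t$ rounds. For $t\ge t_0$, the \emph{sampling probability} of arm $j$ is $p_j(t)=\bP(A_{t+1}=j\mid\cH_t)$.

We use the standard construction in which the rewards are drawn in advance \citep[Section~4.6]{LS20}. The $n$-th pull of arm $j$ reveals the entry $X_{j,n}$ of a table $X$ of independent rewards, and the policy randomizes independently of $X$. Let $F_{j,n}$ and $\mu_{j,n}$ be the empirical distribution and the mean of $X_{j,1},\dots,X_{j,n}$, and let $\mu^\star(t)=\max_j\mu_{j,N_j(t)}$.

Write $\bE_X$ for the expectation given $X$. Since $\bP(A_{t+1}=j\mid\cH_t,X)=p_j(t)$, the tower rule gives
\begin{equation}\label{eq:identity}
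\bE_X\Big[\sum_{t\in S}\ind(A_{t+1}=j)\Big]=\bE_X\Big[\sum_{t\in S}p_j(t)\Big]
\end{equation}
for every random set $S\subset\{t_0,\dots,T-1\}$ such that $\{t\in S\}$ is determined by $\cH_t$.

\subsection{The policies of interest}

A \emph{divergence} $D$ maps a distribution and a real level to a number in $[0,\infty)$. We fix a divergence and a non-negative sequence $(a_n)$ with $a=\limsup_n a_n<\infty$, and define the \emph{weights}
\[
q_{j,n}(x)=\exp\Big(-\frac{n\,D(F_{j,n},x)}{1+a_n}\Big)\in(0,1]\;.
\]
MED pulls arm $j$ with probability proportional to $q_{j,N_j(t)}(\mu^\star(t))$. The theorem concerns all policies that do so up to sub-exponential factors. BSH designed their variant TS$^\star$ of Thompson Sampling to be of this type.

\section{Theoretical results: a short analysis of randomized policies}\label{sec:results}

We first state the conditions and check that they cover those of BSH. We then prove the regret bound and compare the two proofs.

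\subsection{Conditions on the policy and on the divergence}

\subsubsection{Bounds on the sampling probabilities}

\begin{assumption}[Sampling probabilities]\label{ass:policy}
There are numbers $C_n\ge2$ with $\log C_n=o(n)$, and events $\cG_{j,n}$ determined by $X$ with $\sum_n\bP(\cG_{j,n}^c)<\infty$, such that for every arm $j$ and every $t\ge t_0$, with $n=N_j(t)$,
\[
p_j(t)\ge C_n^{-1}q_{j,n}(\mu^\star(t))\quad\text{always},\qquad
p_j(t)\le C_n\,q_{j,n}(\mu^\star(t))\quad\text{on }\cG_{j,n}\;.
\]
\end{assumption}

BSH work under their Assumption~1 or under a relaxation of it, given in their Appendix~B.1. With $n=N_j(t)$ and $q=q_{j,n}(\mu^\star(t))$, the relaxation reads as follows.
\begin{itemize}
\item[(U)] $p_j(t)\le C'_nq$ whenever $n\ge n_0$ and $F_{j,n}$ lies in a neighborhood $\mathcal{B}_j$ of $F_j$. Here $\sum_n\bP(F_{j,n}\notin\mathcal{B}_j)<\infty$, and $\log C'_n=o(n^\beta)$ for some $\beta<1$.
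\item[(L)] For every $\eta>0$ there are $n_\eta$, $p_\eta>0$ and positive numbers $c_n=o(e^{n\eta/2})$ with the following properties. If $n\ge n_\eta$, then $p_j(t)\ge p_i(t)\,c_n^{-1}e^{-n\eta/(1+a_n)}q$ for all $i\ne j$. If $n<n_\eta$, then $p_j(t)\ge p_\eta$.
\end{itemize}
Their Assumption~1 implies (U) and (L), with $n_0=n_\eta=1$ and no restriction on $F_{j,n}$.

\begin{lemma}[Both versions are covered]\label{lem:cover}
Conditions (U) and (L) imply Assumption~\ref{ass:policy}.
\end{lemma}

\begin{proof}
Some arm, possibly $j$, has probability at least $1/K$. So (L) gives $p_j(t)\ge K^{-1}(1\wedge c_n^{-1})e^{-n\eta}q$ for $n\ge n_\eta$, and $p_j(t)\ge p_\eta q$ otherwise. Hence there is a constant $\kappa_\eta\ge1$ such that $q/p_j(t)\le\kappa_\eta e^{2\eta n}$ for all $j$ and $t$. The infimum $C''_n$ of these bounds over $\eta\in\{1,\frac12,\frac13,\dots\}$ satisfies $\log C''_n=o(n)$. Take $C_n=\max(2,C'_n,C''_n)$, maximizing also over the arms if $C'_n$ depends on the arm, and take $\cG_{j,n}=\{n\ge n_0,\ F_{j,n}\in\mathcal{B}_j\}$.
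\end{proof}

\subsubsection{Properties of the divergence}

Below, $F$ is any member of $\cF$, and $\widehat F_n$ is the empirical distribution of $n$ independent draws from $F$. The letter $G$ denotes a member of $\cF$ or such an empirical distribution. Their means are $\mu_F$ and $\mu_G$.

\begin{assumption}[Divergence]\label{ass:div}
\leavevmode
\begin{itemize}
\item[(A1)] The map $x\mapsto D(G,x)$ is continuous, non-decreasing, and zero for $x\le\mu_G$.
\item[(A2)] For all $x>\mu_F$ and $\varepsilon>0$, we have $\sum_n\bP\big(D(\widehat F_n,x)\le D(F,x)-\varepsilon\big)<\infty$.
\item[(A3)] For every $\theta<\mu_F$ there is $\delta>0$ such that $D(G,\theta)\le D(G,\mu_F)-\delta$ whenever $\mu_G\le\theta$.
\item[(A4)] There are $\alpha_n\ge1$ with $\log\alpha_n=o(n)$ such that $\bP\big(D(\widehat F_n,\mu_F)>x\big)\le\alpha_ne^{-nx}$ for all $x\ge0$.
\end{itemize}
\end{assumption}

This is Assumption~2 of BSH, who also require $\alpha_n$ to be polynomial. They state the deterministic conditions on $D$ for members of $\cF$, and their proof applies them to empirical distributions. We have made this convention explicit. Appendix~\ref{app:A3} shows that the theorem would be false without it.

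\subsection{The regret bound and its proof}\label{sec:proof}

\begin{theorem}\label{th:main}
Let $(F_1,\dots,F_K)\in\cF^K$ and let Assumptions~\ref{ass:policy} and~\ref{ass:div} hold. Suppose that
\begin{equation}\label{eq:side}
\text{for each $n$, either $a_n>0$ or the random variable $D(F_{1,n},\mu^\star)$ is bounded.}
\end{equation}
Then every sub-optimal arm $k$ satisfies
\begin{equation}\label{eq:main}
\limsup_{T\to\infty}\frac{\bE[N_k(T)]}{\log T}\le\frac{1+a}{D(F_k,\mu^\star)}\;.
\end{equation}
\end{theorem}

For any $c>a$, it follows that $\bE[N_k(T)]\le(1+c)\log T/D(F_k,\mu^\star)$ for all large $T$. Thus \eqref{eq:target} holds, with a remainder that is bounded in $T$. Condition \eqref{eq:side} includes both cases treated by BSH: a positive sequence $(a_n)$, and $a_n=0$ with a bounded divergence. By Lemma~\ref{lem:cover}, Theorem~\ref{th:main} therefore contains their main theorem.

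\subsubsection{An intermediate bound}

By (A3), $D(F_k,\mu^\star)>0$. Fix $d$ with $0<d<D(F_k,\mu^\star)/(1+a)$. By (A1), there is a level $\theta\in(\mu_k,\mu^\star)$ with $D(F_k,\theta)>(1+a)d$. For $n\ge1$, define two functions of the reward table:
\[
U_n=\begin{cases}C_n\,q_{k,n}(\theta)&\text{on }\cG_{k,n},\\ 1&\text{otherwise,}\end{cases}
\qquad\qquad
W_n=\frac{C_n}{q_{1,n}(\theta)}\,\ind(\mu_{1,n}<\theta)\;.
\]

\begin{lemma}\label{lem:count}
For every $T\ge1$,
\begin{equation}\label{eq:count}
\bE[N_k(T)]\le t_0+\sum_{n\ge1}\bE[1\wedge TU_n]+\sum_{n\ge1}\bE[T\wedge W_n]\;.
\end{equation}
\end{lemma}

\begin{proof}
Partition the times $t_0\le t<T$ into the sets
\[
S_n=\{t:\mu^\star(t)\ge\theta,\ N_k(t)=n\},\qquad
L_n=\{t:\mu^\star(t)<\theta,\ N_1(t)=n\},\qquad n\ge1,
\]
and let $M_n$ be the number of $t\in S_n$ with $A_{t+1}=k$. Then
\[
N_k(T)\le t_0+\sum_nM_n+\sum_n|L_n|\;.
\]
Pulling an arm increases its count. So $M_n\le1$, and at most one $t\in L_n$ has $A_{t+1}=1$.

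The weights are non-increasing in the level, by (A1). Hence Assumption~\ref{ass:policy} gives $p_k(t)\le U_n$ for $t\in S_n$. It also gives $1\le W_np_1(t)$ for $t\in L_n$, because there $\mu_{1,n}\le\mu^\star(t)<\theta$. Applying \eqref{eq:identity} to both sets,
\begin{equation}\label{eq:two}
\bE_X[M_n]=\bE_X\Big[\sum_{t\in S_n}p_k(t)\Big]\le TU_n\;,\qquad
\bE_X\big[|L_n|\big]\le W_n\,\bE_X\Big[\sum_{t\in L_n}p_1(t)\Big]\le W_n\;.
\end{equation}
Combine these with $M_n\le1$ and $|L_n|\le T$, and take expectations.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:main}}\label{sec:series}

\paragraph{Upper bounding the first series.}
If $U_n>e^{-dn}$, then either $\cG_{k,n}$ fails or
\[
D(F_{k,n},\theta)<(1+a_n)\Big(d+\frac{\log C_n}{n}\Big)\;.
\]
The right-hand side has upper limit $(1+a)d<D(F_k,\theta)$. So $B=\sum_n\bP(U_n>e^{-dn})$ is finite, by (A2) and Assumption~\ref{ass:policy}. Therefore
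\begin{equation}\label{eq:first}
\sum_{n\ge1}\bE[1\wedge TU_n]\le B+\int_0^\infty(1\wedge Te^{-dx})\,\mathrm{d}x=B+\frac{1+\log T}{d}\;.
\end{equation}

\paragraph{Upper bounding the second series.}
Let $Y_n=\exp(nD(F_{1,n},\mu^\star))$. Since $\alpha_n\ge1$, (A4) says that $\bP(Y_n>y)\le\alpha_n/y$ for all $y>0$. By (A3) and $a_n\ge0$, there is $\delta>0$ such that $W_n\le C_ne^{-n\delta}Y_n$ for all $n$. Hence, for $x>0$,
\[
\bP(W_n>x)\le\frac{w_n}{x}\;,\qquad\text{where } w_n=\alpha_nC_ne^{-n\delta}\text{ is summable.}
\]
As $W_n$ takes no value in $(0,1]$, we obtain
\begin{equation}\label{eq:second}
\bE[T\wedge W_n]=\bP(W_n>1)+\int_1^T\bP(W_n>x)\,\mathrm{d}x\le w_n(1+\log T)\;.
\end{equation}
Moreover, each $W_n$ is integrable. Indeed $W_n\le C_nY_n^{1/(1+a_n)}$ by (A1), and by \eqref{eq:side} this variable is bounded or has tail $O(x^{-1-a_n})$ with $a_n>0$.

Thus $\bE[T\wedge W_n]/(1+\log T)$ is at most $w_n$ and, for each $n$, tends to $0$ as $T\to\infty$. By dominated convergence in $n$, the second series is $o(\log T)$.

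\paragraph{Conclusion.}
Lemma~\ref{lem:count} now gives $\limsup_T\bE[N_k(T)]/\log T\le1/d$. Letting $d$ increase to $D(F_k,\mu^\star)/(1+a)$ proves \eqref{eq:main}.\qed

\subsection{Discussion}

\subsubsection{Comparison with the proof of BSH}

The proof in Appendices~B.2 and~B.3 of BSH also splits time according to a level just below $\mu^\star$, and (A1)--(A4) play the same roles there. Three parts of it are no longer needed.
\begin{itemize}
\item \emph{The burn-in period.} BSH set aside a number of pulls of the form $(1+c)(\log T+\gamma\log^\beta T)/D(F_k,\mu^\star)$, tune $\gamma$ against the growth of the prefactor, and split the remaining pulls into three terms. Here the single line \eqref{eq:first} accounts for the burn-in period and two of those terms. Any sub-exponential prefactor is allowed.
\item \emph{The moment calculations.} BSH bound $\bE[Y_n^{1/(1+a_n)}]$ explicitly, once for $a_n>0$ and once for bounded $D$, and then sum over $n$. The first bound involves $1/a_n$, so they assume that $1/a_n$ grows at most polynomially. Our domination \eqref{eq:second} is the same in both cases and does not involve $a_n$. We only need each moment to be finite, so this assumption disappears.
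\item \emph{The linked parameters.} BSH choose the level, a deviation size, a minimal sample size and the slack $\eta$ as functions of $c$, and carry the sample sizes below $n_\eta$ as a separate term. After Lemma~\ref{lem:cover}, we only choose $d$ and $\theta$.
\end{itemize}

\subsubsection{Finite-time form}

The limit in our proof can be made quantitative. Use \eqref{eq:second} for $n>m$ and drop the truncation for $n\le m$. For all $m\ge0$ and $T\ge1$, this gives
\[
\bE[N_k(T)]\le\Big(\frac1d+\sum_{n>m}w_n\Big)(1+\log T)+t_0+B+\sum_{n=1}^m\bE[W_n]\;.
\]
The choice $m=0$ shows that the regret is logarithmic even without \eqref{eq:side}, which serves only to obtain the leading constant.

There is one cost in the lower-order terms. Lemma~\ref{lem:cover} puts a factor $K$ into $C_n$, which BSH avoid by working with ratios of sampling probabilities. This matters for worst-case bounds, but not for \eqref{eq:target}.

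\section{Application of the proof to deterministic policies}\label{sec:appli}

In their conclusion, BSH ask whether the same properties of the divergence suffice for IMED \citep{HT15} and KL-UCB \citep{CGMMS13}. In our notation, with arbitrary tie-breaking, these policies are as follows.
\begin{itemize}
\item IMED chooses $A_{t+1}$ to minimize $N_j(t)/q_{j,N_j(t)}(\mu^\star(t))$ over $j$.
\item KL-UCB chooses $A_{t+1}$ to maximize $u_j(t)=\sup\{x:t\,q_{j,N_j(t)}(x)\ge1\}$ over $j$.
\end{itemize}
For $a_n=0$ these are the usual rules, with exploration function $\log t$ for KL-UCB.

\begin{corollary}[IMED and KL-UCB]
Under Assumption~\ref{ass:div} and \eqref{eq:side}, both policies satisfy \eqref{eq:main}.
\end{corollary}

\begin{proof}
Define $U_n$ and $W_n$ with $C_n=Kn$, taking for $\cG_{k,n}$ the sure event. Section~\ref{sec:series} uses the policy only through \eqref{eq:count}. So it suffices to establish the bounds in \eqref{eq:two}. We prove them pathwise: $M_n=1$ implies $Tq_{k,n}(\theta)\ge1$, and $|L_n|\le W_n$.

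\emph{IMED.} An empirically best arm has weight $1$ by (A1), so the smallest index is at most $T$. If $t\in S_n$ and $A_{t+1}=k$, then $n/q_{k,n}(\theta)\le n/q_{k,n}(\mu^\star(t))\le T$, which is the first claim. If $t\in L_n$ and $A_{t+1}=j$, then $\mu_{1,n}<\theta$, and comparison with the index of arm $1$ gives $1\le N_j(t)\le n/q_{1,n}(\theta)$. The pairs $(A_{t+1},N_{A_{t+1}}(t))$ are distinct for distinct $t$, so $|L_n|\le W_n$.

\emph{KL-UCB.} Replace $\mu^\star(t)$ by $\max_ju_j(t)$ in the definitions of $S_n$ and $L_n$. By (A1), $u_j(t)\ge\theta$ if and only if $t\,q_{j,N_j(t)}(\theta)\ge1$. If $t\in S_n$ and $A_{t+1}=k$, then $u_k(t)\ge\theta$, which gives the first claim. If $t\in L_n$, then $\mu_{1,n}\le u_1(t)<\theta$ and $t<1/q_{1,n}(\theta)$. So $|L_n|\le W_n$.
\end{proof}

Counting arguments of this kind were used for specific reward models by \citet{HT15} and \citet{Honda19}. The corollary shows that they lead to the same two series as in the randomized case.

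\section{Conclusion and perspectives}

The regret bound of BSH follows from the two inequalities in \eqref{eq:two}, one integral and dominated convergence. These inequalities hold in conditional expectation for MED-like policies and pathwise for IMED and KL-UCB, so one analysis covers the three families. We have not addressed the verification of the assumptions for particular models and samplers. For non-parametric families this remains substantial work, and simplifying it is a natural next step.

\appendix

\section{Why (A3) must apply to empirical distributions}\label{app:A3}

This appendix is not used in the proofs above. It shows that \eqref{eq:target} can fail if (A3) is imposed only on members of $\cF$.

Let $\cF=\{F_1,F_2\}$, where $F_1$ is Bernoulli with mean $1/2$ and $F_2$ is the point mass at $1/4$, and let $a_n=0$. Put $D(G,x)=2(x-\mu_G)_+^2$, except that $D(G,x)=(1\wedge4x_+)\log2$ when $G$ is the point mass at $0$. Then (A1) and \eqref{eq:side} hold, and (A3) holds for $G\in\cF$. The exceptional distribution arises from $n$ draws of $F_1$ with probability $2^{-n}$. So Hoeffding's inequality gives (A2), and also (A4) with $\alpha_n=2$.

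After one pull of each arm, let the policy choose the empirically worse arm $j$ with probability $q_{j,n}(\mu^\star(t))/(2n)$, where $n=N_j(t)$, and the other arm otherwise. In a tie, arm $2$ counts as the worse one. This policy satisfies (U) and (L).

Let $E_n$ be the event that the first non-zero reward of arm $1$ is its $(n+1)$-th. These events are disjoint, and $\bP(E_n)=2^{-n-1}$. Given $E_n$, the time $\Gamma_n$ between the $n$-th and the $(n+1)$-th pull of arm $1$ is geometric with mean $m_n=n2^{n+1}$, and $N_2(T)\ge\Gamma_n\wedge(T-n)$. If $T-n\ge m_n$, this minimum has mean at least $(1-e^{-1})m_n\ge m_n/2$. Hence
\[
\bE[N_2(T)]\ge\sum_{n\ge1:\ n+m_n\le T}\frac n2=\Omega(\log^2T)\;.
\]

For families defined by a moment condition, BSH set $D(G,\cdot)=0$ when $G\notin\cF$, so (A3) is unavailable for such $G$. For MED this is easily accommodated. One can take $C_n=K$, so $W_n\le K$ whenever $F_{1,n}\notin\cF$. These outcomes add at most $K\sum_n\bP(F_{1,n}\notin\cF)$ to the second series in \eqref{eq:count}, and \eqref{eq:main} is unchanged when this sum is finite.

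\begin{thebibliography}{99}

\bibitem[Agrawal and Goyal(2017)]{AG17}
S.~Agrawal and N.~Goyal. Near-optimal regret bounds for Thompson sampling. \emph{Journal of the ACM}, 64(5), 2017.

\bibitem[Baudry et~al.(2023)]{BSH23}
D.~Baudry, K.~Suzuki, and J.~Honda. A general recipe for the analysis of randomized multi-armed bandit algorithms. arXiv:2303.06058, 2023. Numbering refers to the revised version.

\bibitem[Bian and Jun(2022)]{BJ22}
J.~Bian and K.-S. Jun. Maillard sampling: Boltzmann exploration done optimally. In \emph{AISTATS}, 2022. arXiv:2111.03290.

\bibitem[Burnetas and Katehakis(1996)]{BK96}
A.~N. Burnetas and M.~N. Katehakis. Optimal adaptive policies for sequential allocation problems. \emph{Advances in Applied Mathematics}, 17(2):122--142, 1996.

\bibitem[Capp\'e et~al.(2013)]{CGMMS13}
O.~Capp\'e, A.~Garivier, O.-A. Maillard, R.~Munos, and G.~Stoltz. Kullback--Leibler upper confidence bounds for optimal sequential allocation. \emph{Annals of Statistics}, 41(3):1516--1541, 2013.

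\bibitem[Honda(2019)]{Honda19}
J.~Honda. A note on KL-UCB+ policy for the stochastic bandit. arXiv:1903.07839, 2019.

\bibitem[Honda and Takemura(2011)]{HT11}
J.~Honda and A.~Takemura. An asymptotically optimal policy for finite support models in the multiarmed bandit problem. \emph{Machine Learning}, 85(3):361--391, 2011. arXiv:0905.2776.

\bibitem[Honda and Takemura(2015)]{HT15}
J.~Honda and A.~Takemura. Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards. \emph{Journal of Machine Learning Research}, 16:3721--3756, 2015.

\bibitem[Kveton et~al.(2019)]{Giro19}
B.~Kveton, C.~Szepesv\'ari, S.~Vaswani, Z.~Wen, M.~Ghavamzadeh, and T.~Lattimore. Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. In \emph{ICML}, 2019. arXiv:1811.05154.

\bibitem[Lai and Robbins(1985)]{LR85}
T.~L. Lai and H.~Robbins. Asymptotically efficient adaptive allocation rules. \emph{Advances in Applied Mathematics}, 6(1):4--22, 1985.

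\bibitem[Lattimore and Szepesv\'ari(2020)]{LS20}
T.~Lattimore and C.~Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Qin et~al.(2023)]{QJZ23}
H.~Qin, K.-S. Jun, and C.~Zhang. Kullback--Leibler Maillard sampling for multi-armed bandits with bounded rewards. In \emph{NeurIPS}, 2023. arXiv:2304.14989.

\end{thebibliography}

\end{document}
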